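# A DETERMINANT PROOF OF TSAY'S CONVERGENCE THEOREM FOR L-OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Tsay's theorem: from any nonsingular initial design, and for any step constant $\gamma\ge 1$, the criterion values in Fedorov's procedure tend to the $L$-optimal value, even if every optimal design is singular. If they did not, the determinant of the information matrix would grow geometrically. The same argument covers a second step rule, with $\gamma>1$, whose convergence Tsay conjectured. Two examples show that his corollary on variable step constants needs further hypotheses.

*AMS subject classification.* Primary 62K05.

*Key words and phrases.* Linear optimality criterion, Fedorov procedure, singular design, determinant.

## 1. Introduction

Fedorov (1972) proposed an iteration for computing $L$-optimal designs and proved its convergence when the limit is nonsingular. Tsay (1977) removed that assumption. Singular limits were also treated by Atwood (1973) and Pázman (1974) for $D_s$-optimality, and by Atwood (1980) for general smooth criteria. Wu and Wynn (1978) studied step lengths prescribed in advance.

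The difficulty is that the variance $d_n$ at the point added in step $n$ has no evident upper bound near a singular design. Ahipasaoglu (2013), for instance, assumes such a bound when analysing related algorithms for $A$-optimality. Tsay first shows that $\sum 1/d_n=\infty$, by a separate argument by contradiction in which the designs are bounded below using an infinite product. A chain of estimates then shows that, away from the optimum, each step gains at least a constant multiple of $1/d_n$.

This note gives a proof that needs neither stage. If the criterion stalls above its minimum, the step lengths tend to zero. Yet each step, however short, multiplies the information in one direction by a factor bounded away from one, while the loss in the other directions vanishes with the step length. The determinant is then unbounded, which is impossible. No series, infinite product or upper estimate of $d_n$ occurs, and nothing is quoted from design theory.

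The ingredients are classical. The rank-one formulas of Lemma 1 appear in Fedorov (1972), and determinant growth is the usual tool when the criterion is itself the determinant (Wynn (1970), Fedorov (1972)). Determinants also serve as auxiliary potentials in stochastic regression (Lai and Wei (1982)). Lemma 2 is Tsay's second lemma, a case of (6.5) of Kiefer (1974), and is reproved here by completing a square. The contribution is to use the determinant for the $L$-criterion in place of Tsay's two main estimates. I have not found this argument elsewhere, although I know the cited papers of Atwood, Pázman, and Wu and Wynn only from their abstracts.

The setting is as follows. The components of $f=(f_1,\dots,f_k)'$ are continuous and linearly independent on a compact set $X$. A design is a probability measure $\xi$ on $X$, with information matrix $M(\xi)=\int ff'\,d\xi$. The criterion is $L(M^{-1}(\xi))$, where $L$ is a linear functional on symmetric matrices that is nonnegative on nonnegative definite ones. When $M(\xi)$ is singular, this expression means $\lim_{\varepsilon\downarrow0}L\{(M(\xi)+\varepsilon I)^{-1}\}$. Its infimum over all designs is denoted by $L^*$, and designs attaining $L^*$ are $L$-optimal. We exclude the trivial case $L\equiv0$, so that $L$ is positive on positive definite matrices.

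Section 2 contains the proof and its extension to other step rules. Section 3 contains the examples.

## 2. Results

For a nonsingular design $\xi_n$, write $M_n=M(\xi_n)$ and $L_n=L(M_n^{-1})$. Let $x_n$ be any point maximizing
$$\phi(x,\xi_n)=L\{M_n^{-1}f(x)f'(x)M_n^{-1}\},$$
and put $\phi_n=\phi(x_n,\xi_n)$ and $d_n=f'(x_n)M_n^{-1}f(x_n)$. With $\delta_x$ the unit mass at $x$, Fedorov's procedure is
$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\delta_{x_n},\qquad \alpha_n=\frac{t_n}{d_n-1},\qquad t_n=\frac1\gamma\Big(1-\frac{L_n}{\phi_n}\Big),\tag{2.1}$$
where $\gamma\ge1$ is a constant. We take $\alpha_n=0$ whenever $t_n=0$.

The procedure is well defined, because
$$L_n\le\phi_n\le d_nL_n.\tag{2.2}$$
The first inequality holds since $\phi(\cdot,\xi_n)$ has mean $L_n$ under $\xi_n$. The second holds since $d_nM_n-f(x_n)f'(x_n)$ is nonnegative definite, by the Cauchy–Schwarz inequality. Thus $0\le t_n\le1-1/d_n$, so either $\alpha_n=0$ or $0<\alpha_n\le1/d_n<1$. In both cases $\xi_{n+1}$ is a nonsingular design.

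**THEOREM** (Tsay). *For every nonsingular $\xi_0$ and every $\gamma\ge1$, the designs (2.1) satisfy $L_n\downarrow L^*$.*

Two short computations precede the proof.

**LEMMA 1.** *At each step,*
$$\det M_{n+1}=(1-\alpha_n)^{k-1}(1+t_n)\det M_n,\tag{2.3}$$
$$(1-\alpha_n)L_{n+1}=L_n-\frac{\alpha_n\phi_n}{1+t_n}.\tag{2.4}$$

**PROOF.** Put $u=M_n^{-1/2}f(x_n)$, so that $u'u=d_n$. The matrix
$$B=M_n^{-1/2}M_{n+1}M_n^{-1/2}=(1-\alpha_n)I+\alpha_nuu'$$
has eigenvalue $1-\alpha_n+\alpha_nd_n=1+t_n$ along $u$, and eigenvalue $1-\alpha_n$ on the orthogonal complement. This gives (2.3), and also $(1-\alpha_n)B^{-1}=I-\alpha_nuu'/(1+t_n)$. Multiplying the last identity on the left and right by $M_n^{-1/2}$ and applying $L$ gives (2.4). ∎

**LEMMA 2.** *At each step, $\phi_n\ge2L_n-L^*$.*

**PROOF.** For any design $\xi$ and any $\varepsilon>0$, put $N=M(\xi)+\varepsilon I$. Since $L\{M_n^{-1}M(\xi)M_n^{-1}\}=\int\phi(x,\xi_n)\,d\xi(x)\le\phi_n$,
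$$0\le L\{(M_n^{-1}-N^{-1})N(M_n^{-1}-N^{-1})\}\le\phi_n+\varepsilon L(M_n^{-2})-2L_n+L(N^{-1}).$$
Let $\varepsilon\downarrow0$ and take the infimum over $\xi$. ∎

**PROOF OF THEOREM.** Since $\gamma\ge1$, we have $L_n\le(1-t_n)\phi_n$. Hence $\phi_n/(1+t_n)\ge L_n/(1-t_n^2)\ge(1+t_n^2)L_n$, and (2.4) gives
$$L_{n+1}\le(1-\alpha_nt_n^2)L_n.\tag{2.5}$$
So $L_n$ decreases to a limit $\ell\ge L^*\ge0$.

Suppose $\ell>L^*$. By Lemma 2, $\phi_n/L_n\ge2-L^*/\ell>1$, so $t_n\ge\tau$ for some constant $\tau>0$. As $L_{n+1}/L_n\to1$, (2.5) forces $\alpha_n\to0$. Then (2.3) gives
$$\frac{\det M_{n+1}}{\det M_n}\ge(1-\alpha_n)^{k-1}(1+\tau)\longrightarrow1+\tau,$$
so $\det M_n\to\infty$. But the entries of $M_n$ are bounded, because $f$ is bounded on $X$. Therefore $\ell=L^*$. ∎

**REMARK.** In his formula (2.8), Tsay suggested the step
$$\alpha_n=\frac{\phi_n-L_n}{\gamma L_n(d_n-1)},\qquad\gamma>1.\tag{2.6}$$
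He expected convergence, but noted that his proof of $\sum1/d_n=\infty$ does not extend to it. The argument above does not use that series, and it covers (2.6) as a case of the following statement.

**COROLLARY.** *Let $\xi_0$ be nonsingular, and replace $\gamma$ in (2.1) by numbers $\gamma_n$ such that*
$$\gamma_n\le\Gamma\qquad\text{and}\qquad\gamma_n\phi_n\ge\rho L_n\tag{2.7}$$
*for constants $\Gamma<\infty$ and $\rho>1$. Then every $\xi_n$ is a nonsingular design, and $L_n\downarrow L^*$. In particular, this holds for the step (2.6).*

**PROOF.** Now $t_n=(\phi_n-L_n)/(\gamma_n\phi_n)$. By (2.7) and (2.2),
$$1\le 1+\rho t_n\le\phi_n/L_n\le d_n.$$
Thus $0\le\alpha_n\le1/\rho<1$, so the designs remain nonsingular and both lemmas apply. From (2.4),
$$L_{n+1}\le\Big(1-(\rho-1)\,\alpha_n\frac{t_n}{1+t_n}\Big)L_n.$$
Also $t_n\ge(1-L_n/\phi_n)/\Gamma$. If $\lim L_n>L^*$, these inequalities and Lemma 2 again give $t_n\ge\tau>0$ and $\alpha_n\to0$, and (2.3) gives the same contradiction. For (2.6), take $\gamma_n=\gamma L_n/\phi_n$ and $\Gamma=\rho=\gamma$. ∎

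## 3. Examples

The first example uses Tsay's model: $f(x)=(1,x)'$ on $[0,1]$ and $L(D)=D_{11}$. If $\xi_n$ has mass $p_n$ at $0$ and $1-p_n$ at $1$, then
$$x_n=0,\qquad L_n=d_n=1/p_n,\qquad\phi_n=1/p_n^2,\qquad\det M_n=p_n(1-p_n).$$
With step constant $\gamma_n$, we get $\alpha_n=p_n/\gamma_n$ and $1-p_{n+1}=(1-\alpha_n)(1-p_n)$. Start from $p_0=\frac12$. For $\gamma_n=1$ we have $1-p_{n+1}=(1-p_n)^2$, so $L_n\to1=L^*$, while $\alpha_n\to1$ and $\det M_n\to0$. The limit is singular. This is consistent with the proof, where small steps and growing determinants arise only under the supposition $\ell>L^*$.

The corollary printed in Tsay (1977) assumes only $\gamma_n\ge\lambda>0$ and $\gamma_n\phi_n>L_n$ in place of (2.7). These conditions do not suffice. In the model above, $\gamma_n=2^{n+2}$ satisfies both, but $\sum\alpha_n\le\frac12$. Hence $1-p_n\ge\frac14$ and $L_n\ge\frac43$ for all $n$.

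The second example shows that they do not suffice even for bounded $\gamma_n$. Let $X$ have two points, at which $f$ equals $(1,0)'$ and $(0,1)'$, and let $L$ be the trace. Then $L^*=4$. If the lighter point of $\xi_n$ has mass $p_n<\frac12$, it is chosen as $x_n$, and
$$L_n=\frac1{p_n(1-p_n)},\qquad\phi_n=\frac1{p_n^2},\qquad d_n=\frac1{p_n}.$$
The step raises its mass to $p_n(1+t_n)$. Prescribe any sequence $p_n$ increasing strictly from $p_0=\frac14$ to the limit $\frac13$, and set
$$\gamma_n=\frac{p_n}{1-p_n}\cdot\frac{1-2p_n}{1-p_n-p_{n+1}}.$$
Then $p_n(1+t_n)=1-p_{n+1}$, so the other point becomes the lighter one, with the prescribed mass $p_{n+1}$. Here $\frac13\le\gamma_n\le\frac34$ and $\gamma_n\phi_n>L_n$, yet $L_n\to\frac92>L^*$. Neither counterexample affects Tsay's theorem, in which $\gamma\ge1$ is constant.

## REFERENCES

[1] Ahipasaoglu, S. D. (2013). A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. arXiv:1311.2335.

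[2] Atwood, C. L. (1973). Sequences converging to D-optimal designs of experiments. *Ann. Statist.* **1** 342–352.

[3] Atwood, C. L. (1980). Convergent design sequences, for sufficiently regular optimality criteria, II: singular case. *Ann. Statist.* **8** 894–912.

[4] Fedorov, V. V. (1972). *Theory of Optimal Experiments.* Academic Press, New York.

[5] Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* **2** 849–879.

[6] Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

[7] Pázman, A. (1974). A convergence theorem in the theory of D-optimum experimental designs. *Ann. Statist.* **2** 216–218.

[8] Tsay, J.-Y. (1977). A convergence theorem in L-optimal design theory. *Ann. Statist.* **5** 790–794.

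[9] Wu, C.-F. and Wynn, H. P. (1978). The convergence of general step-length algorithms for regular optimum design criteria. *Ann. Statist.* **6** 1273–1285.

[10] Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* **41** 1655–1664.
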